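\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Connectedness and Simple Connectedness of Absolute Value
Equations over Families of Right-Hand Sides: PSPACE-Completeness and
Undecidability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sengar, Kumar and Deepmala (arXiv:2611.22598) characterized connectedness of
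the solution set of one absolute value equation \(Ax+|x|=b\), and left open a
matrix characterization valid for all right-hand sides. Lower bounds are proved
here for three versions of that problem. Deciding whether the solution set is
connected for every \(b\leq0\) is PSPACE-complete, even for triangular \(A\)
whose complementarity matrix is a \(P_0\)-matrix. For general \(A\), the same
complexity is obtained when \(b\) ranges over the hyperplane \(b_1+b_2+b_3=0\)
or the half-space \(b_1+b_2+b_3\leq0\). For the generalized equation
\(Ax+B|x|=b\) with \(B\geq0\), connectedness for every \(b\in\R^n\) is
PSPACE-complete, even if \(B\) is the identity with three diagonal entries
replaced by zero. With simple connectedness in place of connectedness, and five
entries in place of three, all these problems are undecidable. The proofs use a
family of equations in which changing the right-hand side can create passages
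between orthants but cannot remove the prescribed ones. No lower bound is
claimed for \(B=I\) with \(b\) unrestricted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let \(A,B\in\R^{n\times n}\) and \(b\in\R^n\). The system
\begin{equation}\label{eq:gave}
 Ax+B|x|=b
\end{equation}
is a generalized absolute value equation (GAVE), and its solution set is
written \(\Sigma_{A,B}(b)\). The choice \(B=I\) gives the absolute value
equation (AVE) \cite{MM}, with solution set \(\Sigma_A(b)\). If \(A+I\) is
nonsingular, the AVE is equivalent to a linear complementarity problem (LCP)
with matrix
\begin{equation}\label{eq:M}
 M=(A+I)^{-1}(A-I).
\end{equation}

Hlad\'ik \cite{Hladik} studied the matrix classes obtained by requiring a
property of \(\Sigma_A(b)\) for all \(b\), or for all \(b\) of one sign. He
proved NP-hardness or co-NP-hardness for several of them and singled out
connectedness as difficult to characterize. For the LCP, matrices all of whose
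solution sets are connected have been investigated in
\cite{CaoFerris,JonesGowda,MPS,GMP}, mainly through necessary conditions and
sufficient conditions. Several other classical LCP classes are co-NP-complete
to recognize \cite{Tseng}.

The closest earlier work is that of Sengar, Kumar and Deepmala \cite{SKD}.
They showed that \(\Sigma_A(b)\) is connected exactly when a graph on at most
\(2^n\) orthants is connected \cite[Theorem~6.1]{SKD}, and that a bounded
solution set is connected if \(M\) is a \(P_0\)-matrix
\cite[Theorem~6.2]{SKD}. They also characterized, by two matrix inversions, the
matrices for which every \(b\geq0\) gives a unique solution and this solution
is nonnegative. That characterization extends to every GAVE with \(B\geq0\)
\cite[Theorems~4.1 and~7.1]{SKD}. A comparable characterization of
connectedness was left open. It is natural to ask whether one can exist with
the same scope, that is, for right-hand sides of one sign or for the GAVE with
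\(B\geq0\).

For one right-hand side, hardness is to be expected. Gopalan, Kolaitis, Maneva
and Papadimitriou \cite{GKMP} proved that connectedness of the set of
satisfying assignments of a Boolean formula is PSPACE-complete. Hardness does
not pass automatically to a family of right-hand sides. Varying \(b\) changes
the constants in an encoding, and one corrupted copy with a disconnected
solution set turns a positive instance into a negative one. The construction
below is designed so that this cannot happen.

The following results are proved. The empty set is counted as connected and as
simply connected.

\begin{enumerate}
\item Deciding whether \(\Sigma_A(b)\) is connected for every \(b\leq0\) is
PSPACE-complete, even for triangular \(A\) such that \(M\) is a
\(P_0\)-matrix. For general \(A\), the problem is also PSPACE-complete when
\(b\) ranges over the hyperplane \(b_1+b_2+b_3=0\) or the half-space
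\(b_1+b_2+b_3\leq0\) (Theorem~\ref{thm:pspace}).

\item No algorithm decides whether \(\Sigma_A(b)\) is simply connected for
every \(b\leq0\), even for triangular \(A\) such that \(M\) is a
\(P_0\)-matrix. For general \(A\), the same holds over the hyperplane
\(b_1+\dots+b_5=0\) and the half-space \(b_1+\dots+b_5\leq0\)
(Theorem~\ref{thm:undecidable}).

\item For the GAVE with \(B\geq0\), no restriction on \(b\) is needed.
Connectedness for every \(b\in\R^n\) is PSPACE-complete, and simple
connectedness for every \(b\in\R^n\) is undecidable. It suffices to take for
\(B\) the identity with three, respectively five, diagonal entries replaced by
zero (Theorem~\ref{thm:gave}).
\end{enumerate}

Unless the polynomial hierarchy collapses, none of these connectedness
properties has a characterization consisting of a fixed number of quantifiers
over objects of polynomial size followed by a polynomial-time test. This rules
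out conditions of the usual kind on principal minors, sign vectors and linear
systems. For simple connectedness, no computable characterization exists at
all. In the form \(Ax-|x|=b\) used in \cite{MM}, the condition \(b\leq0\)
becomes \(b\geq0\). The case \(B=I\) with all \(b\in\R^n\) is not covered; see
Remark~\ref{rem:scope}.

Section~\ref{sec:prelim} collects notation and known results. The equations
are constructed in Section~\ref{sec:construction} and analysed for an arbitrary
right-hand side in Section~\ref{sec:rhs}. Sections~\ref{sec:connected}
and~\ref{sec:simply} treat connectedness and simple connectedness, and
Section~\ref{sec:gave} treats the GAVE.

\section{Preliminaries}\label{sec:prelim}

Inequalities, absolute values, signs and the parts \(x^\pm=\max\{\pm x,0\}\)
are taken componentwise. We write \([m]=\{1,\dots,m\}\) and
\(\R^k_-=\{x\in\R^k:x\leq0\}\). A \(P_0\)-matrix is a square matrix with
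nonnegative principal minors. Input matrices have integer entries written in
binary, and hardness refers to polynomial-time many-one reductions.

For \(\sigma\in\{-1,0,1\}^m\), let \(Z(\sigma)=\{j:\sigma_j=0\}\) and
\[
 \square_\sigma=\{u\in[-1,1]^m:u_j=\sigma_j\text{ for }j\notin Z(\sigma)\},
 \qquad
 O_\sigma=\{y\in\R^m:|y_j|=\sigma_jy_j\text{ for all }j\}.
\]
Thus \(\square_\sigma\) is a face of the cube, of dimension \(|Z(\sigma)|\),
and \(O_\sigma\) is a closed face of an orthant. Moreover, \(y\in O_\sigma\) if
and only if \(\square_\sigma\subseteq\square_{\sgn y}\). Faces of the cube are
identified with their sign vectors.

\begin{definition}\label{def:Q}
Let \(m>d\geq1\), and let \(\F\) be a family of \(d\)-dimensional faces of
\([-1,1]^m\). The complex \(Q(\F)\) consists of the faces in \(\F\) and all
faces of dimension less than \(d\).

A \emph{description} of \(\F\) consists of a circuit \(C_J\) for each
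\(d\)-element set \(J\subseteq[m]\). Its inputs are the literals
``\(\sigma_j=1\)'' and ``\(\sigma_j=-1\)'' for \(j\notin J\), and its gates are
binary AND and OR gates. On a face \(\sigma\) with \(Z(\sigma)=J\), it is true
exactly when \(\sigma\in\F\).
\end{definition}

By De Morgan's laws, arbitrary Boolean circuits for \(\F\) can be converted
into a description in polynomial time.

The first lemma is the argument behind \cite[Theorem~6.1]{SKD}.

\begin{lemma}\label{lem:cover}
Suppose that a space is a finite union of nonempty closed connected sets. Its
components correspond bijectively to those of the graph in which two of these
sets are adjacent when they intersect.
\end{lemma}

The \emph{solution graph} of a Boolean formula has the satisfying assignments
as vertices, two being adjacent if they differ in one variable.

\begin{lemma}[\cite{GKMP}]\label{lem:gkmp}
It is PSPACE-complete to decide whether the solution graph of a \(3\)-CNF
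formula is connected.
\end{lemma}

The formulas in the reduction of \cite{GKMP} are satisfiable, so the convention
for the empty graph is immaterial.

\begin{lemma}[Adian \cite{Adian}, Rabin \cite{Rabin}]\label{lem:rabin}
No algorithm decides from a finite presentation whether the presented group is
trivial.
\end{lemma}

Two topological facts are needed in the simply connected case. The first is a
special case of Smale's theorem, and the second follows from van Kampen's
theorem \cite{Hatcher}.

\begin{lemma}[\cite{Smale}]\label{lem:smale}
A proper continuous surjection between connected locally finite polyhedra whose
point preimages are contractible polyhedra induces an isomorphism of
fundamental groups.
\end{lemma}

\begin{lemma}\label{lem:kampen}
Let \(H\) be a finite connected graph. Take a simply connected nonempty cell
complex \(Y_v\) for each vertex \(v\). For each edge \(uv\), attach a cylinder
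over a nonempty connected cell complex, with one end in \(Y_u\) and the other
in \(Y_v\). The resulting space is connected, and its natural map onto \(H\)
induces an isomorphism of fundamental groups.
\end{lemma}

\section{Equations built from faces of a cube}\label{sec:construction}

Fix \(d\in\{1,2\}\), an integer \(m>d\), and a description of a family \(\F\).
The following example shows the mechanism in its simplest form.

\begin{example}
Consider the set \(\{y\in\R^2:2|y_1|+y_2^+\geq\gamma\}\). For \(\gamma>0\), it
misses the half-line \(y_1=0\), \(y_2\leq0\), which separates the two lower
quadrants. Lowering \(\gamma\) to zero opens this passage. No value of
\(\gamma\) closes the passage between the two upper quadrants, because the set
contains \((0,t)\) for all large \(t\). The part of the set in each quadrant is
connected for every \(\gamma\).
\end{example}

In general, a circuit will decide which passages stay open. The directions
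along which one escapes to infinity are supplied by the next definition.

\begin{definition}\label{def:frame}
A \emph{frame} consists of a number \(\alpha\in\{0,2\}\), linear forms
\(\ell_1,\dots,\ell_m\) on \(\R^k\) with integer coefficients, and an integer
\(R\), with the following property. For each \(\sigma\) with
\(|Z(\sigma)|\leq d\), there is an integer vector
\(v^\sigma=(\xi,\eta)\in\R^k\times\R^m\) such that
\begin{equation}\label{eq:frame}
 \xi<0,\qquad \sgn\eta=\sigma,\qquad
 \alpha\eta_j+|\eta_j|=\ell_j(\xi)\quad(j\in[m]),\qquad
 \|v^\sigma\|_\infty\leq R.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:frames}
Frames of the following two types can be computed in time polynomial in \(m\):
\begin{enumerate}
\item type I, with \(\alpha=2\) and \(k=m+1\);
\item type II, with \(\alpha=0\) and \(k=2d+1\).
\end{enumerate}
\end{lemma}

\begin{proof}
For type I, put \(\ell_j(\theta)=\theta_j-\theta_{m+1}\) and \(R=5\). Then
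\eqref{eq:frame} holds with \(\eta=\sigma\), \(\xi_{m+1}=-4\), and
\(\xi_j=2\sigma_j+|\sigma_j|-4\) for \(j\in[m]\).

For type II, let \(p_\theta\) be the polynomial of degree at most \(2d\) with
\(p_\theta(-i)=-\theta_i\) for \(i\in[k]\), and put
\(\ell_j(\theta)=p_\theta(j)\). A polynomial of degree less than \(k\) that
takes integer values at \(k\) consecutive integers does so at all integers.
Hence \(\ell_j\) has integer coefficients. Given \(\sigma\), set
\[
 q(t)=\prod_{j\in Z(\sigma)}(t-j)^2,\qquad
 \xi_i=-q(-i),\qquad \eta_j=\sigma_jq(j).
\]
Then \(\xi<0\) and \(p_\xi=q\). The number \(q(j)\) is zero for
\(j\in Z(\sigma)\) and positive for the other \(j\in[m]\). Therefore
\eqref{eq:frame} holds with \(R=(m+k)^{2d}\).
\end{proof}

The squared product is the classical device for neighborly polytopes
\cite{Gale}. With a frame of type II, the equations below glue \(2^m\) copies
of a polyhedron along facets, as in the reflection construction of Davis
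\cite{Davis}. Evaluating a piecewise linear function by a triangular system of
absolute value equations is also standard; see \cite{Griewank}.

Fix a frame. The unknowns are \(x=(\theta,y,z,r)\). Here \(\theta\in\R^k\) and
\(y\in\R^m\), the vector \(z\) has one entry for each AND gate, and \(r\) has
one entry for each \(d\)-element set \(J\). Write \(w=(\theta,y)\) and
\[
 a_j(w)=\ell_j(\theta)-\alpha y_j .
\]
Order the gates so that each comes after its inputs, and attach a linear form
in \((w,z)\) to every node of every circuit.
\begin{itemize}
\item The literal ``\(\sigma_j=\pm1\)'' receives \(a_j\pm y_j\).
\item An OR gate whose inputs have forms \(f'\) and \(f''\) receives
\(f'+f''\).
\item An AND gate \(g\) whose inputs have forms \(f_g'\) and \(f_g''\) receives
\(3z_g+3f_g''-f_g'\).
\end{itemize}
Let \(f_J\) be the form at the output of \(C_J\), and let \(\gamma\) be the
total number of gates. Put
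\[
 \Lambda=13^{\gamma}\Bigl(3+\max_j\|\ell_j\|_1\Bigr),\qquad N=\Lambda R+1,
\]
where \(\|\ell_j\|_1\) is the sum of the absolute values of the coefficients.
For \(b=(b^\theta,b^y,b^z,b^r)\), consider the system
\begin{align}
 \theta_i+|\theta_i|&=b^\theta_i, && i\in[k],\label{eq:E1}\\
 \alpha y_j+|y_j|-\ell_j(\theta)&=b^y_j, && j\in[m],\label{eq:E2}\\
 2z_g+|z_g|-f_g'+f_g''&=b^z_g, && g\text{ an AND gate},\label{eq:E3}\\
 r_J+|r_J|-N\sum_{j\in J}a_j-f_J&=b^r_J, && |J|=d.\label{eq:E4}
\end{align}
This is an AVE \(Ax+|x|=b\), where \(A\) is an integer lower triangular matrix
with diagonal entries in \(\{1,2,\alpha\}\). The coefficients of all the forms
are at most \(\Lambda\) in absolute value, so \(A\) is computable in polynomial
time from the description of \(\F\).

For a frame of type I, the diagonal entries of \(A\) are \(1\) and \(2\). The
matrix \(M\) in \eqref{eq:M} is then triangular with diagonal entries \(0\) and
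\(1/3\), and hence is a \(P_0\)-matrix.

One right-hand side plays a special role. It is denoted by \(b^*\) and is given
by
\[
 b^\theta=0,\qquad b^y=0,\qquad b^z=0,\qquad b^r_J=-1\quad\text{for all }J.
\]

The map \(t\mapsto2t+|t|\) is a bijection of \(\R\). Hence the equations
\eqref{eq:E3} determine the entries of \(z\) successively as functions of
\((w,b^z)\). Let \(\phi_J(w,b^z)\) be the resulting value of \(f_J\).

\begin{lemma}\label{lem:circuit}
The function \(\phi_J\) is piecewise linear, positively homogeneous, and
\(\Lambda\)-Lipschitz in \((w,b^z)\) for the maximum norm. Suppose that
\(Z(\sigma)=J\) and that \(w\) satisfies \eqref{eq:E2} with \(b^y=0\).
\begin{enumerate}
\item If \(\sigma\in\F\) and \(\sgn y=\sigma\), then \(\phi_J(w,0)>0\).
\item If \(\sigma\notin\F\) and \(y\in O_\sigma\), then \(\phi_J(w,0)=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse of \(t\mapsto2t+|t|\) equals \(t\) for \(t\leq0\) and \(t/3\) for
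\(t\geq0\). It is piecewise linear, positively homogeneous and \(1\)-Lipschitz.
The form of a literal has Lipschitz constant at most
\(3+\max_j\|\ell_j\|_1\). If both inputs of a gate are \(\lambda\)-Lipschitz
with \(\lambda\geq1\), then the output has constant at most
\(3(2\lambda+1)+4\lambda\leq13\lambda\). This proves the first assertion.

Now let \(b^y=0\) and \(b^z=0\). By \eqref{eq:E2}, \(a_j=|y_j|\), so the
literal ``\(\sigma_j=\pm1\)'' has value \(2y_j^\pm\). At an AND gate,
\(z_g=f_g'-f_g''\) if \(f_g'\leq f_g''\), and \(z_g=(f_g'-f_g'')/3\) otherwise.
In both cases,
\[
 3z_g+3f_g''-f_g'=2\min\{f_g',f_g''\}.
\]
All values are therefore nonnegative. If \(y\in O_\sigma\), induction along
\(C_J\) shows that every node that is false at \(\sigma\) has value zero. If
\(\sgn y=\sigma\), it shows that every true node has positive value.
\end{proof}

\section{Solution sets for an arbitrary right-hand side}\label{sec:rhs}

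Let \(\Theta\) be either \(\R^k_-\) or \(\R^k\). The second choice is used only
in Section~\ref{sec:gave}. Denote by \(S^\Theta(b)\) the set of solutions of
\eqref{eq:E2}--\eqref{eq:E4} with \(\theta\in\Theta\). By \eqref{eq:E1},
\begin{equation}\label{eq:cases}
 \Sigma_A(b)=S^{\R^k_-}(b)\ \text{ if }b^\theta=0,\qquad
 \Sigma_A(b)=\varnothing\ \text{ if }b^\theta\text{ has a negative entry}.
\end{equation}
Fix \(b\), and define
\begin{align*}
 c_J(w)&=N\sum_{j\in J}a_j(w)+\phi_J(w,b^z)+b^r_J,\\
 \Omega&=\{w:\theta\in\Theta,\ \eqref{eq:E2}\text{ holds},\
 c_J(w)\geq0\text{ for all }J\},\\
 \Omega_\sigma&=\{w\in\Omega:y\in O_\sigma\}.
\end{align*}
Each \(\Omega_\sigma\) is a finite union of closed convex polyhedra.

\begin{lemma}\label{lem:retract}
The sets \(S^\Theta(b)\) and \(\Omega\) are homotopy equivalent.
\end{lemma}

\begin{proof}
The vector \(z\) is a continuous function of \(w\), and \eqref{eq:E4} reads
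\(2r_J^+=c_J(w)\). The homotopy \(r\mapsto r^+-(1-t)r^-\), \(0\leq t\leq1\),
retracts \(S^\Theta(b)\) onto its subset with \(r\geq0\). On that subset
\(r_J=c_J(w)/2\), so the subset is the graph of a continuous map on \(\Omega\).
\end{proof}

The next lemma is the central step. Its first two parts hold whatever the
values of \(b^y\), \(b^z\) and \(b^r\).

\begin{lemma}\label{lem:pieces}
Let \(|Z(\sigma)|\leq d\).
\begin{enumerate}
\item If \(|Z(\sigma)|<d\), then \(\Omega_\sigma\) is nonempty and
contractible.
\item If \(\sigma\in\F\), then \(\Omega_\sigma\) is nonempty.
\item If \(|Z(\sigma)|=d\), \(\sigma\notin\F\) and \(b=b^*\), then
\(\Omega_\sigma\) is empty.
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(Z=Z(\sigma)\) and \(v=v^\sigma=(\xi,\eta)\). Consider the convex
polyhedron
\[
 P=\{w:\theta\in\Theta,\ y\in O_\sigma,\
 (\alpha+\sigma_j)y_j=\ell_j(\theta)+b^y_j\text{ for all }j\}.
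\]
Then \(\Omega_\sigma\) is the subset of \(P\) on which all \(c_J\) are
nonnegative. By \eqref{eq:frame}, \(P+tv\subseteq P\) for \(t\geq0\).

We first show that \(P\neq\varnothing\). For \(j\in Z\), apply \eqref{eq:frame}
to the sign vector obtained from \(\sigma\) by putting \(\sigma_j=1\). This
gives a point of \(\R^k\) at which \(\ell_j\) is nonzero and \(\ell_i\)
vanishes for all \(i\in Z\setminus\{j\}\). The forms \(\ell_j\), \(j\in Z\),
are therefore linearly independent. Choose \(\theta\) with
\(\ell_j(\theta)=-b^y_j\) for \(j\in Z\), and put \(y_j=0\) for these \(j\).
The remaining equations of \(P\) can be solved for \(y_j\), since
\(\alpha+\sigma_j\neq0\) for \(j\notin Z\). Adding a large multiple of \(v\)
preserves the equations and enforces \(\theta<0\) and \(y\in O_\sigma\).

By \eqref{eq:frame}, \(a_j(v)=|\eta_j|\). This number is zero for \(j\in Z\)
and at least one for \(j\notin Z\). If \(J\not\subseteq Z\),
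Lemma~\ref{lem:circuit} therefore gives
\begin{equation}\label{eq:growth}
 c_J(w+tv)\geq c_J(w)+tN-t\Lambda R=c_J(w)+t
 \qquad\text{for all }w\text{ and }t\geq0.
\end{equation}

Suppose that \(|Z|<d\). Then \eqref{eq:growth} holds for every \(J\). With
\(T(w)=\max_J c_J(w)^-\), the map \(w\mapsto w+T(w)v\) is a continuous
retraction of \(P\) onto \(\Omega_\sigma\). A retract of a nonempty convex set
is nonempty and contractible. This proves the first part.

Suppose that \(\sigma\in\F\), and take \(w\in P\). By \eqref{eq:growth},
\(c_J(w+tv)\to\infty\) as \(t\to\infty\) for every \(J\neq Z\). For \(J=Z\),
the terms \(a_j(w+tv)\), \(j\in Z\), do not depend on \(t\). The Lipschitz bound
and homogeneity give
\[
 \phi_Z(w+tv,b^z)\geq t\,\phi_Z(v,0)-\Lambda\|(w,b^z)\|_\infty .
\]
The vector \(v\) satisfies \eqref{eq:E2} with zero right-hand side, and
\(\sgn\eta=\sigma\). Hence \(\phi_Z(v,0)>0\) by Lemma~\ref{lem:circuit}. Thus
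\(c_Z(w+tv)\to\infty\) as well, and \(w+tv\in\Omega_\sigma\) for large \(t\).

Finally, let \(|Z|=d\), \(\sigma\notin\F\) and \(b=b^*\). For \(w\in P\), we
have \(a_j(w)=|y_j|=0\) for \(j\in Z\), and \(\phi_Z(w,0)=0\) by
Lemma~\ref{lem:circuit}. Hence \(c_Z(w)=-1\), and \(\Omega_\sigma\) is empty.
\end{proof}

\begin{theorem}\label{thm:structure}
For each \(b\) there is a family \(\F_b\supseteq\F\) of \(d\)-dimensional
faces, with \(\F_{b^*}=\F\), for which the following holds.
\begin{enumerate}
\item If \(d=1\), then \(S^\Theta(b)\) and \(Q(\F_b)\) have the same number of
components.
\item If \(d=2\), then \(S^\Theta(b)\) is nonempty and connected, and
\(\pi_1(S^\Theta(b))\cong\pi_1(Q(\F_b))\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(\F_b=\{\sigma:|Z(\sigma)|=d,\ \Omega_\sigma\neq\varnothing\}\). By
Lemma~\ref{lem:pieces}, \(\F_b\supseteq\F\) and \(\F_{b^*}=\F\). By
Lemma~\ref{lem:retract}, it suffices to consider \(\Omega\). This set is
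covered by the nonempty closed contractible sets \(\Omega_s\),
\(s\in\{-1,1\}^m\).

Let \(d=1\). If \(s\) and \(t\) are the ends of an edge in \(\F_b\), then
\(\Omega_s\) and \(\Omega_t\) intersect. Conversely, let
\(w\in\Omega_s\cap\Omega_t\). The face \(\square_{\sgn y}\) contains \(s\) and
\(t\), and \(w\in\Omega_\sigma\) for each edge \(\sigma\) of this face. Hence
\(s\) and \(t\) are joined by a path in \(Q(\F_b)\). The first assertion
follows from Lemma~\ref{lem:cover}.

Let \(d=2\). Now \(\Omega_\sigma\) is nonempty for every edge \(\sigma\), so
\(\Omega\) is connected. Choose a locally finite triangulation of \(\Omega\) in
which all \(\Omega_\sigma\) are subcomplexes, and form
\[
 E=\bigcup_{\sigma}\Omega_\sigma\times\square_\sigma
  =\{(w,u):w\in\Omega,\ u\in\square_{\sgn y}\}.
\]
This is a cell complex with cells \(\tau\times\square_\sigma\), where \(\tau\)
is a simplex of \(\Omega_\sigma\). Let \(E_1\) be the subcomplex of cells with
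\(|Z(\sigma)|\leq1\). It consists of the contractible spaces \(\Omega_s\) at the
vertices of the cube, joined by cylinders over the contractible spaces
\(\Omega_\sigma\) along the edges. By Lemma~\ref{lem:kampen}, \(E_1\) is
connected, and the projection \((w,u)\mapsto u\) identifies \(\pi_1(E_1)\) with
the fundamental group of the edge graph of the cube.

Every cell outside \(E_1\) has dimension at least two, so \(E\) is connected.
The cells of dimension two outside \(E_1\) are the products
\(\{p\}\times\square_\sigma\), where \(\sigma\in\F_b\) and \(p\) is a vertex of
\(\Omega_\sigma\). The boundary loop of such a cell projects to the boundary
loop of \(\square_\sigma\), and every \(\sigma\in\F_b\) occurs. Cells of higher
dimension do not affect the fundamental group. Hence
\(\pi_1(E)\cong\pi_1(Q(\F_b))\).

The projection \(E\to\Omega\) is a proper surjection whose point preimages are
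faces of the cube. Lemma~\ref{lem:smale} gives
\(\pi_1(E)\cong\pi_1(\Omega)\).
\end{proof}

\begin{corollary}\label{cor:family}
Let \(\mathcal R\) be any set of right-hand sides containing \(b^*\).
\begin{enumerate}
\item For \(d=1\), all the sets \(S^\Theta(b)\), \(b\in\mathcal R\), are
connected if and only if \(Q(\F)\) is connected.
\item For \(d=2\), all these sets are connected. They are all simply connected
if and only if \(Q(\F)\) is simply connected.
\end{enumerate}
The same statements hold for the sets \(\Sigma_A(b)\), provided that for each
\(b\in\mathcal R\) the vector \(b^\theta\) is zero or has a negative entry.
\end{corollary}

\begin{proof}
The complex \(Q(\F_b)\) arises from \(Q(\F)\) by adding \(d\)-dimensional
faces. Adding edges preserves connectedness, and adding squares preserves
simple connectedness. This gives sufficiency, and \(b=b^*\) gives necessity.
The last statement follows from \eqref{eq:cases}.
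\end{proof}

\section{Connectedness over a family of right-hand sides}\label{sec:connected}

We begin with an upper bound that covers all the connectedness problems
considered in this paper.

\begin{lemma}\label{lem:upper}
Given integer matrices \(A\), \(B\) and \(C\), one can decide in polynomial
space whether \(\Sigma_{A,B}(b)\) is connected for every \(b\) with
\(Cb\leq0\).
\end{lemma}

\begin{proof}
For \(s,t\in\{-1,1\}^n\), let \(K_{st}\) be the cone generated by the \(i\)th
columns of the matrices \(s_iA+B\), for those \(i\) with \(s_i=t_i\). Equation
\eqref{eq:gave} has a solution in \(O_s\cap O_t\) exactly when
\(b\in K_{st}\). The solutions in one orthant form a closed convex set. By
Lemma~\ref{lem:cover}, \(\Sigma_{A,B}(b)\) is connected if and only if the
graph with vertices \(\{s:b\in K_{ss}\}\) and edges \(\{st:b\in K_{st}\}\) is
connected.

Each \(K_{st}\) is defined by homogeneous linear inequalities whose individual
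encoding lengths are polynomial in the input
\cite[Theorem~10.2]{Schrijver}. The graph, and the validity of \(Cb\leq0\),
depend only on the signs at \(b\) of these linear forms and of the rows of
\(C\). By homogeneity, each sign pattern that occurs gives a feasible system of
conditions \(h^Tb=0\), \(h^Tb\geq1\) and \(h^Tb\leq-1\). By the same theorem,
this system has a rational solution of polynomial encoding length, regardless
of the number of conditions.

It is therefore enough to examine all rational \(b\) up to a polynomial
encoding length. For each of them, vertices and edges are recognized by linear
programming, and reachability is decided in polynomial space by Savitch's
algorithm \cite{Savitch}.
\end{proof}

The complex \(Q(\F)\) contains every vertex of the cube, whereas a solution
graph does not. The missing vertices are attached by means of a Gray code.

\begin{lemma}\label{lem:spanning}
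For \(d=1\), it is PSPACE-hard to decide from a description of \(\F\) whether
\(Q(\F)\) is connected.
\end{lemma}

\begin{proof}
Let \(\varphi\) be a \(3\)-CNF formula in \(m\geq2\) variables, and identify
assignments with vertices of the cube. Let \(\nu(u)\) be the successor of \(u\)
in the cyclic reflected Gray code. Thus \(\nu\) is computable in polynomial
time and runs through a Hamiltonian cycle of the cube. Let \(\F\) consist of
the edges of the solution graph, together with the edges \(\{u,\nu(u)\}\) for
which \(u\) does not satisfy \(\varphi\). A description of \(\F\) can be
constructed in polynomial time.

If \(\varphi\) is unsatisfiable, then \(Q(\F)\) is a cycle and is connected.
Otherwise, let \(\kappa(u)\) be the first satisfying assignment in the sequence
\(u,\nu(u),\nu^2(u),\dots\). The edges of the second kind join \(u\) to
\(\kappa(u)\) by a path, and both ends of such an edge have the same value of
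\(\kappa\). Hence \(Q(\F)\) has as many components as the solution graph. The
claim follows from Lemma~\ref{lem:gkmp}.
\end{proof}

\begin{theorem}\label{thm:pspace}
For each of the following families of right-hand sides, it is PSPACE-complete
to decide, given an integer matrix \(A\), whether \(\Sigma_A(b)\) is connected
for all members of the family:
\begin{enumerate}
\item all \(b\leq0\);
\item all \(b\) with \(b_1+b_2+b_3=0\);
\item all \(b\) with \(b_1+b_2+b_3\leq0\).
\end{enumerate}
The first problem remains PSPACE-complete for lower triangular \(A\) with
diagonal entries in \(\{1,2\}\), for which \(M\) is a \(P_0\)-matrix.
\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{lem:upper}. For hardness, take \(d=1\) and
construct \(A\) from a description of \(\F\). Use a frame of type I for the
first family and a frame of type II for the other two. In the latter case
\(k=3\), so that \(b^\theta=(b_1,b_2,b_3)\).

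Each family contains \(b^*\). For every member of each family, \(b^\theta\) is
zero or has a negative entry. By Corollary~\ref{cor:family}, all the solution
sets are connected if and only if \(Q(\F)\) is connected. Apply
Lemma~\ref{lem:spanning}.
\end{proof}

\begin{remark}
By \cite[Theorem~6.2]{SKD}, the \(P_0\)-property makes every bounded solution
set connected. Theorem~\ref{thm:pspace} shows that without boundedness this
property does not lower the complexity class of the first problem.
\end{remark}

\section{Simple connectedness}\label{sec:simply}

Corollary~\ref{cor:family} requires a complex containing every edge of a cube.
The next lemma shows that this places no restriction on the fundamental group.

\begin{lemma}\label{lem:groups}
From a finite presentation of a group \(G\), one can compute \(m\geq3\) and a
family \(\F\) of squares of \([-1,1]^m\) such that \(\pi_1(Q(\F))\cong G\).
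\end{lemma}

\begin{proof}
Triangulating the presentation complex gives a finite connected simplicial
complex \(K\) of dimension at most two with \(\pi_1(K)\cong G\). After adding
pendant edges if necessary, its vertex set is \([m+1]\) with \(m\geq3\). If
\(uv\) and \(vw\) are edges and \(uw\) is not, add the edge \(uw\) and the
triangle \(uvw\). This preserves the homotopy type. Repeating the operation, we
may assume that the edge graph of \(K\) is complete.

Identify the vertices of the cube with the subsets \(S\subseteq[m]\), and put
\[
 \mu(S)=\min(S\cup\{m+1\}).
\]
The vertices with \(\mu(S)=l\) span a face of the cube. Its two-dimensional
skeleton \(T_l\) is simply connected. An edge \(\{S,S\cup\{i\}\}\) with
\(\mu(S)=l\) lies in \(T_l\) if \(i>l\), and joins \(T_l\) to \(T_i\) if
\(i<l\).

Every square has vertices \(S\), \(S\cup\{j\}\), \(S\cup\{i,j\}\) and
\(S\cup\{i\}\), where \(i<j\) and \(i,j\notin S\). With \(l=\mu(S)\), there are
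three kinds of squares.
\begin{enumerate}
\item If \(l<i\), the square lies in \(T_l\).
\item If \(i<l<j\), the square is the product of an edge of \(T_l\) with the
direction \(i\). For fixed \(i<l\), these squares and the edges from \(T_l\) to
\(T_i\) form a cylinder over the connected edge graph of \(T_l\).
\item If \(j<l\), the four vertices are mapped by \(\mu\) to \(l,j,i,i\), in
this order.
\end{enumerate}
Let \(\F\) contain all squares of the first two kinds, and those squares of the
third kind for which \(\{i,j,l\}\) is a triangle of \(K\).

Consider the subcomplex formed by all edges and the squares of the first two
kinds. By Lemma~\ref{lem:kampen}, \(\mu\) identifies its fundamental group with
that of the complete graph on \([m+1]\). The boundary of a square of the third
kind is mapped to the boundary of the triangle \(\{i,j,l\}\). Every triangle of
\(K\) arises in this way, with \(S=\{l\}\) if \(l\leq m\) and
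\(S=\varnothing\) if \(l=m+1\). Hence \(\pi_1(Q(\F))\cong\pi_1(K)\).
\end{proof}

\begin{theorem}\label{thm:undecidable}
For each of the following families, no algorithm decides, given an integer
matrix \(A\), whether \(\Sigma_A(b)\) is simply connected for all members of
the family:
\begin{enumerate}
\item all \(b\leq0\);
\item all \(b\) with \(b_1+\dots+b_5=0\);
\item all \(b\) with \(b_1+\dots+b_5\leq0\).
\end{enumerate}
This remains true if all the solution sets in question are known to be
connected. The first problem remains undecidable for lower triangular \(A\)
with diagonal entries in \(\{1,2\}\).
\end{theorem}

\begin{proof}
Given a presentation of \(G\), compute \(\F\) by Lemma~\ref{lem:groups}, and
write down a description of it. Construct \(A\) with \(d=2\), using a frame of
type I for the first family and a frame of type II, with \(k=5\), for the
others. As in Theorem~\ref{thm:pspace}, Corollary~\ref{cor:family} applies. All
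solution sets in the family are connected, and they are all simply connected if
and only if \(G\) is trivial. The result follows from Lemma~\ref{lem:rabin}.
\end{proof}

The same construction and Theorem~\ref{thm:structure} give the following
examples.

\begin{corollary}\label{cor:groups}
For every finitely presented group \(G\), there is a triangular integer matrix
\(A\) such that \(M\) is a \(P_0\)-matrix, \(\Sigma_A(b)\) is connected for
every \(b\leq0\), and one of these sets has fundamental group \(G\).
\end{corollary}

\section{Extension to generalized absolute value equations}\label{sec:gave}

Let \(B_k=\diag(0,\dots,0,1,\dots,1)\), with exactly \(k\) zeros. For the GAVE,
the restriction on the right-hand side can be built into the equation.

\begin{theorem}\label{thm:gave}
Consider \eqref{eq:gave} with integer matrices \(A\) and \(B\geq0\).
\begin{enumerate}
\item It is PSPACE-complete to decide whether \(\Sigma_{A,B}(b)\) is connected
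for every \(b\in\R^n\). This holds even for \(B=B_3\).
\item It is undecidable whether \(\Sigma_{A,B}(b)\) is simply connected for
every \(b\in\R^n\). This holds even for \(B=B_5\), and even if all solution
sets are known to be connected.
\item For every finitely presented group \(G\), there is a GAVE with \(B=B_5\)
whose solution sets are all connected, one of them having fundamental group
\(G\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(A_0\) be the matrix of Section~\ref{sec:construction} for a frame of
type II, and put \(A=B_kA_0\) and \(B=B_k\), where \(k=2d+1\). This replaces
\eqref{eq:E1} by \(0=b^\theta\) and leaves the other equations unchanged. Hence
\[
 \Sigma_{A,B}(b)=S^{\R^k}(b)\ \text{ if }b^\theta=0,\qquad
 \Sigma_{A,B}(b)=\varnothing\ \text{ otherwise}.
\]
Apply Corollary~\ref{cor:family} with \(\Theta=\R^k\) and
\(\mathcal R=\{b:b^\theta=0\}\).

For \(d=1\), all solution sets are connected if and only if \(Q(\F)\) is
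connected. Lemmas~\ref{lem:upper} and~\ref{lem:spanning} give the first
assertion. For \(d=2\), take \(\F\) from Lemma~\ref{lem:groups}. All solution
sets are connected, and they are all simply connected if and only if \(G\) is
trivial. By Theorem~\ref{thm:structure}, the solution set for \(b^*\) has
fundamental group \(G\). Together with Lemma~\ref{lem:rabin}, this proves the
other two assertions.
\end{proof}

\begin{remark}\label{rem:scope}
The reductions do not cover the AVE with all \(b\in\R^n\), nor with all
\(b\geq0\). A positive entry of \(b^\theta\) fixes the corresponding entry of
\(\theta\), so the directions \(v^\sigma\) are no longer available. For example,
take a frame of type II and \(b^\theta>0\). Choose \(b^y\) so that
\eqref{eq:E2} reads \(|y_j|=1\), and choose \(b^r\) large. The AVE then has
exactly \(2^m\) solutions, whatever \(\F\) is. In Theorem~\ref{thm:gave} this is
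avoided at the price of degeneracy: in the hard instances, \(A+BD\) is singular
for every diagonal \(D\).
\end{remark}

\section{Conclusion}

Connectedness is PSPACE-complete to recognize for the AVE over the nonpositive
orthant, over a hyperplane and over a half-space of right-hand sides, and for
the GAVE with \(B\geq0\) over all right-hand sides. Simple connectedness is
undecidable in the corresponding settings. Thus, unless the polynomial
hierarchy collapses, the exact matrix criterion that \cite{SKD} obtains for the
GAVE with \(B\geq0\) has no analogue for connectedness. Under the same
assumption, a criterion of this kind for the AVE with all \(b\in\R^n\) cannot
extend to the three smaller families of Theorem~\ref{thm:pspace}. The present
argument does not determine whether one or two zeros on the diagonal of \(B\)
already give PSPACE-hardness.

\end{document}
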